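# On the Limits of Additional Information for Locating the Minimizer of a Sum of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizers of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ confine the minimizer of their sum to a known set. We ask how much this set shrinks when each summand also reveals a summary of size $N$: its values and gradients at $N$ points, or $N$ arbitrary bits, chosen deterministically from that summand alone.

Suppose that the summand minimizers lie in some unit ball, not fixed in advance, and let $\kappa=L/\mu$. Without summaries, the set has radius at most $R_\kappa=\frac12(\sqrt\kappa-1/\sqrt\kappa)$. We prove that the worst-case radius remains $(1-o(1))R_\kappa$ when $n\to\infty$ and $N=\exp(o(n))$. The same holds in any fixed dimension $n\ge4$ when $\kappa\to\infty$ and $N=o(\kappa^{(n-3)/4})$.

For $n\ge3$, we show that the best worst-case radius with $N$ points is $R_\kappa\min\{1,(\kappa^{(n-2)/4}/N)^{1/n}\}$, up to absolute constants. The lower bound also holds for bits, where it is matched up to a logarithmic factor in the size of the summary.

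## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ \sum_{i\in[m]}f_i(x),\tag{1}$$
where every $f_i$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. In one-shot distributed optimization, each summand belongs to a different agent, who describes it in a single message. The simplest message is its minimizer $x_i^\star$.

Kuwaranancharoen and Sundaram [2] investigated what such messages imply for two strongly convex summands. Hendrickx and Rabbat [3] showed that summand minimizers in a unit ball keep the solution of (1) within distance $1+\sqrt\kappa$ of its center. Zamani, Glineur and Hendrickx [1] characterized the set of potential minimizers exactly, and lowered that distance to $\frac12(\sqrt\kappa+1/\sqrt\kappa)$. They close by suggesting that further data, such as values or gradients at well-chosen points, could give more accurate descriptions. Our purpose is to determine how far this can go.

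The closest lower bound that we know is due to Arjevani and Shamir [4, Theorem 3]. For quadratics with condition number at most 9, they show that one round with $n^2/128$ bits may improve on a local minimizer by only a constant factor in objective gap. In a statistical model, Salehkaleybar et al. [5] show that the error decays like the power $-1/n$ of the communication budget, with bounds that do not match in their dependence on $n$ and $\mu$. Dagan and Feldman [6] prove exponential sample lower bounds for non-interactive learning under privacy or communication constraints. The exponent $1/n$ also reflects the metric entropy of convex functions [7].

Our bounds give the exact leading constant for small summaries, up to any subexponential size, and the joint dependence on $n$, $\kappa$ and $N$ for large ones. Unlike the bound of [4], they use non-quadratic summands and concern deterministic summaries only.

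Section II describes the model. Section III shows that in high dimension, for a suitably placed configuration of minimizers, summaries of subexponential size exclude essentially no part of the set found in [1]. Section IV gives lower bounds in fixed dimension, which hold even when one of two summands is fully known. Section V gives a matching upper bound. For $n\ge3$, $\kappa\ge2$ and summand minimizers in a unit ball, the optimal worst-case radius with $N$ points is thus
$$\min\big\{\sqrt\kappa,\ \kappa^{\frac34-\frac1{2n}}N^{-\frac1n}\big\}$$
up to absolute constants.

## II. Preliminaries and Interpolation Results

### A. Notations and Definitions

Norms are Euclidean, $[m]=\{1,\dots,m\}$, and $\operatorname{avg}_i$ is the mean over $i\in[m]$. We always assume $0<\mu<L<\infty$, and we set
$$\kappa=\frac L\mu,\qquad R_\kappa=\frac{\kappa-1}{2\sqrt\kappa}.$$
The class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ is $\mathcal F_{\mu,L}$. We write $\mathcal H$ for the class of $1$-smooth convex functions $h$ with $h(0)=0$ and $\nabla h(0)=0$. To $f\in\mathcal F_{\mu,L}$ with minimizer $p$ we associate
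$$h_f(y)=\frac{f(p+y)-f(p)-\frac\mu2\|y\|^2}{L-\mu},$$
which belongs to $\mathcal H$.

We consider two kinds of *rules of size* $N\ge1$. Both may use complete knowledge of $f$ and unlimited computation.

- A *sampling rule* assigns at most $N$ points to each $f\in\mathcal F_{\mu,L}$. A function $\tilde f\in\mathcal F_{\mu,L}$ is *compatible* with $f$ if it has the same minimizer, the same minimum value, and the same values and gradients at these points.
- An *encoding rule* assigns a string of $N$ bits to each $f\in\mathcal F_{\mu,L}$. Here $\tilde f$ is *compatible* with $f$ if it has the same minimizer, the same minimum value and the same string.

Given a rule, the set of potential minimizers is
$$\mathcal X(f_1,\dots,f_m)=\Big\{\operatorname{argmin}\textstyle\sum_i\tilde f_i:\ \tilde f_i\text{ is compatible with }f_i\text{ for all }i\Big\}.$$
The *radius* of the rule is the supremum of the circumradius of this set, over all $m\ge2$ and all summands whose minimizers lie in some ball of radius one. The infimum of the radius over sampling rules of size $N$ is $\rho_s(N)$, and over encoding rules it is $\rho_e(N)$. A statement about $\rho(N)$ applies to both.

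### B. Known Minimizers

**Theorem 2.1** ([1, Theorem 4.1]). *Let $0<\mu_i<L_i<\infty$. A point $x$ minimizes $\sum_if_i$ for some $f_i\in\mathcal F_{\mu_i,L_i}$ with minimizers $x_i^\star$ if and only if*
$$\Big\|\sum_i(L_i+\mu_i)(x-x_i^\star)\Big\|\le\sum_i(L_i-\mu_i)\|x-x_i^\star\|.\tag{2}$$

The first bound below is a direct consequence of (2). We include a proof because we also need the other two relations.

**Lemma 2.2.** *Let $f_i\in\mathcal F_{\mu,L}$ have minimizers $x_i^\star$ in a unit ball, with centroid $\bar x$. Let $x^\star$ solve (1), and put $y_i=x^\star-x_i^\star$ and $v_i=\nabla h_{f_i}(y_i)$. Then*
$$\|x^\star-\bar x\|\le R_\kappa,\qquad \operatorname{avg}_iv_i=-\frac{x^\star-\bar x}{\kappa-1},\qquad\operatorname{avg}_i\langle v_i,y_i\rangle\le1.$$

*Proof.* Take $\bar x=0$, so that $\operatorname{avg}_i\|x_i^\star\|^2\le1$. The middle identity is the optimality condition, since $\nabla f_i(x^\star)=\mu y_i+(L-\mu)v_i$.

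Cocoercivity gives $\|v_i\|^2\le\langle v_i,y_i\rangle$, that is, $\|2v_i-y_i\|^2\le\|y_i\|^2$. Averaging and using Jensen's inequality yields $(\frac{\kappa+1}{\kappa-1})^2\|x^\star\|^2\le\|x^\star\|^2+1$, which is the first bound. Finally, $P=\operatorname{avg}_i\langle v_i,y_i\rangle$ satisfies
$$P\le-\operatorname{avg}_i\langle v_i,x_i^\star\rangle\le(\operatorname{avg}_i\|v_i\|^2)^{1/2}\le\sqrt P.\qquad\blacksquare$$

In particular, $\rho(N)\le R_\kappa$, and averaging the minimizers achieves this error with no summary.

### C. Interpolation with Hidden Data

We build summands from Moreau envelopes. A similar reduction underlies the interpolation conditions of [10]. The next lemma collects standard properties of these envelopes [11].

**Lemma 2.3.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex with $\psi\ge\psi(0)=0$, and let $p\in\mathbb R^n$. The function*
$$F_{\psi,p}(x)=\tfrac\mu2\|x-p\|^2+(L-\mu)\min_w\big\{\psi(w)+\tfrac12\|x-p-w\|^2\big\}$$
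*belongs to $\mathcal F_{\mu,L}$, with minimizer $p$ and minimum value $0$. Every $x$ can be written as $p+w+v$ with $v\in\partial\psi(w)$. For any such decomposition, the minimum above is attained at $w$, and $\nabla F_{\psi,p}(x)=\mu w+Lv$.*

As in [4], we store a table in a summand, which does not know which entry will matter. A family of pairs $(w_{aj},v_{aj})$, with $a\in[M]$ and $j\in[J]$, is called *$\beta$-hidden* if the following holds. For every $N$, every rule of size $N$ and every $p$, there are $f\in\mathcal F_{\mu,L}$ with minimizer $p$ and a set $B\subset[M]$ with $|B|\le\beta N$ such that, for all $a\notin B$ and $j\in[J]$,
$$\text{some }\tilde f\text{ compatible with }f\text{ has }\nabla\tilde f(p+w_{aj}+v_{aj})=\mu w_{aj}+Lv_{aj}.$$

**Lemma 2.4.** *Let $\psi_0:\mathbb R^n\to\mathbb R$ be convex with $\psi_0\ge\psi_0(0)=0$, and let $\ell_{aj}$ be affine functions. For $a\in[M]$ and $\sigma\in[J]^M$, define the cap $S_a$ and the function $\psi_\sigma$ by*
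$$S_a=\{w:\max_j\ell_{aj}(w)\ge\psi_0(w)\},\qquad\psi_\sigma=\max\{\psi_0,\max_a\ell_{a\sigma(a)}\}.$$
*Assume that no cap contains $0$, that no point lies in more than $K$ caps, and that $v_{aj}\in\partial\psi_\sigma(w_{aj})$ whenever $\sigma(a)=j$. Then the family $(w_{aj},v_{aj})$ is $\max\{J,K\}$-hidden.*

*Proof.* All the functions $f_\sigma=F_{\psi_\sigma,p}$ have minimizer $p$ and minimum value $0$. By Lemma 2.3, it suffices to find $\sigma$ and $B$ such that, for all $a\notin B$ and all $j$, some $\tau$ with $\tau(a)=j$ makes $f_\tau$ compatible with $f_\sigma$.

For a sampling rule, take any $\sigma$ and write each sampled point as $p+w+v$ with $v\in\partial\psi_\sigma(w)$. Let $B$ index the caps that contain one of these points $w$, so $|B|\le KN$. Changing an entry $\sigma(a)$ with $a\notin B$ alters $\psi_\sigma$ only on the closed set $S_a$. It therefore preserves the value and the subdifferential at each $w$, and hence all sampled data.

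For an encoding rule, some string is shared by a set $\Sigma$ of at least $2^{-N}J^M$ tables. Take $\sigma\in\Sigma$, and let $B$ consist of the indices $a$ with $\{\tau(a):\tau\in\Sigma\}\ne[J]$. Then $2^{-N}\le(1-1/J)^{|B|}$, so $|B|\le JN$. ∎

**Corollary 2.5.** *Let $\gamma>0$ and let $K\ge1$ be an integer. Assume that, for all $a\ne b$ and all $j,j'$,*
$$\langle v_{aj},w_{aj}\rangle>0,\qquad\langle v_{bj'}-v_{aj},w_{aj}\rangle\le-\gamma,\qquad\langle v_{aj'}-v_{aj},w_{aj}\rangle<K\gamma.$$
*Then the family is $\max\{J,K\}$-hidden.*

*Proof.* Let $\psi_0$ be the maximum of $0$ and of all averages of $K+1$ linear forms $\langle v_{bj},\cdot\rangle$ with distinct indices $b$. The assumptions give $\psi_0(w_{aj})<\langle v_{aj},w_{aj}\rangle$. Choose $\eta>0$ smaller than all these gaps, and put $\ell_{aj}=\langle v_{aj},\cdot\rangle-\eta$.

No cap contains $0$. A point $w$ in $K+1$ caps would give an average of value at least $\psi_0(w)+\eta$, which is impossible. If $\sigma(a)=j$, then $\ell_{aj}$ attains the maximum defining $\psi_\sigma(w_{aj})$, so $v_{aj}\in\partial\psi_\sigma(w_{aj})$. Lemma 2.4 applies. ∎

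## III. Summaries of Subexponential Size

Our first result shows that the whole description (2) survives in high dimension. In this section only, each summand may have its own class and its own rule.

**Theorem 3.1.** *Let $0<\mu_i<L_i<\infty$ and $x_i^\star\in\mathbb R^k$ for $i\in[m]$. Let $Z\subset\mathbb R^k$ be a nonempty finite set of points that differ from the $x_i^\star$ and satisfy (2) strictly. There are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and all rules of size $N\le\exp(cn)$, there exist an affine isometric embedding $\iota:\mathbb R^k\to\mathbb R^n$ and functions $f_i\in\mathcal F_{\mu_i,L_i}$ with minimizers $\iota(x_i^\star)$ such that*
$$\iota(Z)\subset\mathcal X(f_1,\dots,f_m).$$

*Proof.* Write $Z=\{z_1,\dots,z_J\}$ and $d_{ij}=z_j-x_i^\star$. The vector
$$\zeta_j=-\frac{\sum_i(L_i+\mu_i)d_{ij}}{\sum_i(L_i-\mu_i)\|d_{ij}\|}$$
has norm less than one. Hence $v^i_j=\frac12(d_{ij}+\|d_{ij}\|\zeta_j)$ and $w^i_j=\frac12(d_{ij}-\|d_{ij}\|\zeta_j)$ satisfy
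$$w_j^i+v_j^i=z_j-x_i^\star,\qquad\sum_i(\mu_iw_j^i+L_iv_j^i)=0,\qquad\langle v_j^i,w_j^i\rangle>0.\tag{3}$$
The rest of the proof uses only (3). Put
$$A=\max_{i,j,j'}|\langle v^i_{j'},w^i_j\rangle|,\qquad\theta=\min_{i,j}\langle v_j^i,w_j^i\rangle/A.$$

Let $q=\lfloor n/k\rfloor$ and $M=\lfloor\exp(q\theta^2/16)\rfloor$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^q$ with $|\langle u_a,u_b\rangle|\le\theta/2$ for $a\ne b$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2\exp(-q\theta^2/8)$.

View $\mathbb R^k\otimes\mathbb R^q$ as a subspace of $\mathbb R^n$. For each $i$, the pairs $(w_j^i\otimes u_a,\ v_j^i\otimes u_a)$ satisfy Corollary 2.5 with $\gamma=A\theta/2$ and $K=\lceil2/\theta\rceil$. They are thus $\beta$-hidden, with $\beta=\max\{J,K\}$. Let $B_i(p)$ be the resulting exceptional set for summand $i$ and minimizer $p$.

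It remains to place the configuration so that one index avoids all $m$ exceptional sets. For $\nu\in\{0,\dots,m\}^{m\times M}$, let $p(\nu)=\sum_{i,a}\nu_{ia}\,x_i^\star\otimes u_a$, and let $T$ be the number of these arrays. Consider the pairs $(\nu,a)$ with $\nu_{ia}<m$ for all $i$. Their number is $MT(\frac m{m+1})^m\ge MT/3$.

For fixed $i$, adding one to $\nu_{ia}$ maps these pairs injectively to pairs $(\nu',a)$ with $p(\nu')=p(\nu)+x_i^\star\otimes u_a$. So at most $T\beta N$ of them have $a\in B_i(p(\nu)+x_i^\star\otimes u_a)$. Provided that
$$M>3m\beta N,\tag{4}$$
some pair $(\nu,a)$ is exceptional for no $i$.

Set $\iota(x)=p(\nu)+x\otimes u_a$, and let $f_i$ be the function supplied by the hidden family for the minimizer $\iota(x_i^\star)$. For each $j$ and $i$, some function compatible with $f_i$ has gradient $(\mu_iw_j^i+L_iv_j^i)\otimes u_a$ at $\iota(z_j)$. These gradients sum to zero by (3), so $\iota(z_j)\in\mathcal X(f_1,\dots,f_m)$. Finally, (4) holds for any $c<\theta^2/(16k)$ once $n$ is large. ∎

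Unless all $x_i^\star$ coincide, $Z$ can be an arbitrarily fine net of the set (2). Indeed, moving a point of that set toward the centroid of the $x_i^\star$ with weights $L_i+\mu_i$ makes (2) strict.

For two summands, the constants can be made independent of $\kappa$.

**Corollary 3.2.** *Let $0<\theta<1$ and $n\ge2$. If $N\le\frac\theta{19}\exp(\lfloor n/2\rfloor\theta^2/16)$, then, for every $\kappa>1$,*
$$(1-\theta)R_\kappa\le\rho(N)\le R_\kappa.$$

*Proof.* Let $t^2=\frac{1-\theta}{1+\theta}$ with $t>0$, so that $t\ge1-\theta$. Take $x_1^\star=(-1,0)$, $x_2^\star=(1,0)$ and $z_\pm=(0,\pm tR_\kappa)$. For the first summand, use
$$w_\pm=\tfrac12(1,\pm t\sqrt\kappa),\qquad v_\pm=\tfrac12(1,\mp t/\sqrt\kappa).$$
For the second, change the sign of the first coordinates.

Then (3) holds, and the ratio called $\theta$ in the previous proof equals $\frac{1-t^2}{1+t^2}=\theta$. Since $\beta\le3/\theta$, the assumption on $N$ implies (4). Thus $\mathcal X(f_1,f_2)$ contains two points at distance $2tR_\kappa$. The upper bound is Lemma 2.2. ∎

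## IV. Lower Bounds in Fixed Dimension

We now use two summands, of which the second may be revealed completely. Throughout this section, $\alpha=2/(\kappa+1)$. The following lemma supplies the second summand.

**Lemma 4.1.** *Suppose that $v_1+\alpha w_1=v_2+\alpha w_2$ and that $u$ satisfies*
$$\langle u,\ w_j+\kappa(v_j+u)\rangle\le0,\qquad j=1,2.\tag{5}$$
*Then some $f_2\in\mathcal F_{\mu,L}$ with minimizer $p=2w_1+(\kappa+1)v_1+(\kappa-1)u$ has gradient $-(\mu w_j+Lv_j)$ at $w_j+v_j$ for both $j$.*

*Proof.* Let $\psi=\max\{0,\langle u,\cdot\rangle\}$ and $w_j'=-w_j-\kappa(v_j+u)$. By (5), $u\in\partial\psi(w_j')$. The formula for $p$ is unchanged when the index $1$ is replaced by $2$, so $p+w_j'+u=w_j+v_j$. By Lemma 2.3, the gradient of $F_{\psi,p}$ at this point is $\mu w_j'+Lu=-\mu w_j-Lv_j$. ∎

Both constructions below rest on the second-order cone $\mathcal C=\{(y,t):\|y\|\le t\}$. For a unit vector $\xi$, let
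$$e_\xi=(\xi,1)/\sqrt2,\qquad d_\xi=(\xi,-1)/\sqrt2.$$
These are a boundary direction of $\mathcal C$ and the outer normal along it. They are orthonormal, and
$$\langle d_\xi,e_{\xi'}\rangle=-\tfrac14\|\xi-\xi'\|^2.\tag{6}$$
We also use the fact that the unit sphere of $\mathbb R^{k+1}$ contains at least $\eta^{-k}$ points at mutual distance at least $\eta$. To see this, lift a maximal $\eta$-separated subset of the unit ball of $\mathbb R^k$ to a hemisphere.

**Theorem 4.2.** *For all $n\ge2$, $\kappa>1$ and $N\ge1$,*
$$\rho(N)\ge\frac{R_\kappa}{1500}\min\Big\{1,\Big(\frac{\kappa^{(n-2)/4}}N\Big)^{1/n}\Big\}.$$
*This holds already for two summands with minimizers in the unit ball centered at the origin, the second summand being fully known.*

*Proof.* Let $s$ be $1/750$ times the minimum in the statement, and let $\Delta=s\sqrt\kappa$. Let $a$ index all triples $(r_a,t_a,\xi_a)$ formed from:

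- a grid of step $5\Delta$ in $[\sqrt\kappa/100,\sqrt\kappa/50]$, with at least $1/(500s)$ points;
- a grid of step $7s$ in $[1/20,1/10]$, with at least $1/(140s)$ points;
- at least $(\kappa^{1/4}/(510s))^{n-2}$ unit vectors of $\mathbb R^{n-1}$ at mutual distance at least $510s\kappa^{-1/4}$.

The number of triples satisfies
$$M\ge\kappa^{(n-2)/4}(510s)^{-n}\ge(750/510)^nN>2N.$$
Write $e_a,d_a$ for $e_{\xi_a},d_{\xi_a}$, and set
$$\psi_0(w)=\tfrac\alpha2\|w\|^2+\tfrac12\operatorname{dist}(w,\mathcal C)^2,\qquad\omega_a=r_ae_a+t_ad_a.$$
Let $\ell_{a1}$ be the affine function tangent to $\psi_0$ at $\omega_a$, and let $\ell_{a2}=\ell_{a1}+2\alpha\Delta^2$.

We first show that the caps are disjoint. Write $w=w^++w^-$ for the decomposition of $w$ into its projections on $\mathcal C$ and on the polar cone. Since $\nabla\psi_0(\omega_a)=\alpha\omega_a+t_ad_a$,
$$\psi_0(w)-\ell_{a1}(w)=\tfrac\alpha2\|w-\omega_a\|^2+\tfrac12\|w^--t_ad_a\|^2-t_a\langle d_a,w^+\rangle.\tag{7}$$
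The three terms are nonnegative. On $S_a$, each is at most $2\alpha\Delta^2\le4s^2$. As projections are nonexpansive, every $w\in S_a$ therefore satisfies
$$\|w^+-r_ae_a\|\le2\Delta,\qquad\|w^--t_ad_a\|\le3s.$$
Both projections are thus nonzero, so $w^+=re_\xi$ and $w^-=td_\xi$ for a unit vector $\xi$, with $r\ge\sqrt\kappa/200$. By (6), the third term gives $t_ar\|\xi-\xi_a\|^2\le16s^2$. Hence
$$|r-r_a|\le2\Delta,\qquad|t-t_a|\le3s,\qquad\|\xi-\xi_a\|\le253s\kappa^{-1/4}.$$
The triple $(r,t,\xi)$ is determined by $w$, so the caps are pairwise disjoint. None contains $0$.

Next define
$$\begin{aligned}w_{a1}&=\omega_a+\Delta e_a,&v_{a1}&=\nabla\psi_0(w_{a1})=\nabla\psi_0(\omega_a)+\alpha\Delta e_a,\\ w_{a2}&=\omega_a+2\Delta e_a,&v_{a2}&=\nabla\psi_0(\omega_a).\end{aligned}$$
By (7), both points $w_{aj}$ lie in $S_a$, and $\ell_{a2}(w_{a2})=\psi_0(w_{a2})$. If $\sigma(a)=1$, then $\psi_\sigma(w_{a1})=\psi_0(w_{a1})$. If $\sigma(a)=2$, then $\psi_\sigma(w_{a2})=\ell_{a2}(w_{a2})$. In either case $v_{aj}\in\partial\psi_\sigma(w_{aj})$ for $j=\sigma(a)$.

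By Lemma 2.4, the family is $2$-hidden. Take the corresponding $f_1$ with minimizer $0$, choose $a\notin B$, and drop the index $a$.

We have $v_1+\alpha w_1=v_2+\alpha w_2$. Put $r'=r+\Delta$ and
$$u=-v_1-\tfrac2\kappa r'e=-(\alpha+\tfrac2\kappa)r'e-(1+\alpha)td.$$
The vectors $w_j+\kappa(v_j+u)$ equal $td-r'e$ and $td-(r'+(1-\alpha)\Delta)e$. Since $r+2\Delta\le\sqrt\kappa/40$ and $t\ge1/20$, their inner products with $u$ are at most $\frac4\kappa(r+2\Delta)^2-t^2\le0$. Lemma 4.1 then gives $f_2$ with minimizer
$$p=2(\alpha+\tfrac1\kappa)r'e+2(2+\alpha)td,\qquad\|p\|\le\tfrac6{40}+\tfrac6{10}<1.$$
Both points $w_j+v_j$ are potential minimizers for this single function $f_2$. Their distance is $(1-\alpha)\Delta=\frac{2\kappa}{\kappa+1}sR_\kappa\ge sR_\kappa$, so the circumradius is at least $sR_\kappa/2$. ∎

The factor $\kappa^{(n-2)/4}$ counts directions on the cone. The first summand must be described along each of them, because it cannot know which one the second summand will select. Giving up one dimension of the cone, we recover the exact leading constant.

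**Theorem 4.3.** *Let $n\ge4$ and $0<\theta<1$. If $1\le N<\frac12(\theta\kappa/1024)^{(n-3)/4}$, then*
$$\rho(N)\ge(1-3\theta)R_\kappa.$$
*This holds already for two summands, the second being fully known.*

*Proof.* The assumption forces $\theta\kappa>1$. Place the cone in the first $n-1$ coordinates, and let $\zeta$ be the last coordinate vector. Set $r=\sqrt{\theta\kappa}/2$ and $z=\sqrt\kappa/2$. Choose unit vectors $\xi_a\in\mathbb R^{n-2}$ at mutual distance at least $4/\sqrt r$, whose number is $M\ge(\sqrt r/4)^{n-3}>2N$. Define
$$w_{a\pm}=d_a+re_a\pm z\zeta,\qquad v_{a\pm}=\tfrac12d_a\mp\alpha z\zeta.$$
Since $2\alpha z^2<1$, we have $\langle v_{aj},w_{aj}\rangle>0$ and $\langle v_{aj'}-v_{aj},w_{aj}\rangle<1$. For $b\ne a$, (6) gives
$$\langle v_{bj'}-v_{aj},w_{aj}\rangle\le1-\tfrac r8\|\xi_a-\xi_b\|^2\le-1.$$
So Corollary 2.5 applies with $\gamma=K=1$.

For each $a$, the vector $v_{a\pm}+\alpha w_{a\pm}$ does not depend on the sign. Let
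$$u=-\big(\tfrac12+\tfrac{1-\theta}\kappa\big)d_a-\tfrac{2r}\kappa e_a.$$
Up to a multiple of $\zeta$, the vector $w_{a\pm}+\kappa(v_{a\pm}+u)$ equals $\theta d_a-re_a$. Its inner product with $u$ is at most $-\theta/2+2r^2/\kappa=0$, so (5) holds. The minimizer given by Lemma 4.1 is
$$p=\big(2+\theta+\tfrac{1-\theta}\kappa\big)d_a+\sqrt{\theta/\kappa}\;e_a,\qquad\|p\|\le2+3\theta.$$

Divide all vectors $w,v,u$ by $1+3\theta/2$, and rescale $\gamma$ accordingly. All hypotheses remain valid, and now $0$ and $p$ lie in a common unit ball. As in the previous proof, some index $a$ gives two potential minimizers $w_{a\pm}+v_{a\pm}$. Half their distance is
$$\frac{(1-\alpha)z}{1+3\theta/2}=\frac{R_\kappa}{(1+1/\kappa)(1+3\theta/2)}\ge(1-3\theta)R_\kappa.\qquad\blacksquare$$

## V. A Matching Upper Bound

We now show that Theorem 4.2 is sharp for $n\ge3$. The method is to approximate the cone over an epigraph and its polar at the same time.

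Fix $0<s\le1/2$ and $R=2^k$, with $k\ge0$ an integer. For $h\in\mathcal H$, consider the closed convex cone in $\mathbb R^{n+2}$
$$Q_h=\{\lambda(y,1,t):\lambda\ge0,\ \|y\|\le R,\ t\ge h(y)\}\cup\{(0,0,t):t\ge0\}$$
and its polar $Q_h^\circ=\{Y:\langle X,Y\rangle\le0\text{ for all }X\in Q_h\}$. Let $E=(0,1,1)$. We call $X\in Q_h$ *normalized* if $\langle E,X\rangle=1$, and $Y\in Q_h^\circ$ *normalized* if $\langle E,Y\rangle=-1$.

Split vectors as $X=(X',X'')\in\mathbb R^n\times\mathbb R^2$. The cone $Q_h$ contains $(0,1,0)$, $(0,0,1)$ and every $(u,1,1)$ with $\|u\|\le1$. It follows that every nonzero vector of either cone is a positive multiple of a normalized one. For normalized vectors,
$$\|X'\|\le R,\qquad\|Y'\|\le1,$$
and both $X''$ and $-Y''$ have nonnegative entries summing to one. Moreover, $E$ is interior to $Q_h$ and $-E$ is interior to $Q_h^\circ$.

A *contact pair* is a normalized pair $(X,Y)\in Q_h\times Q_h^\circ$ with $\langle X,Y\rangle=0$. A *net* of $h$ is a maximal family of contact pairs such that
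$$\langle X_a,Y_b\rangle+\langle X_b,Y_a\rangle<-s^2\quad\text{for }a\ne b.\tag{8}$$
We count such families by adding points to normals, as Bronshtein and Ivanov did for convex bodies [9]. A proof in [8, Lemma 3] extends each such sum along the normal. Here we extend it in two directions, which lowers the power of $R$ by one.

**Lemma 5.1.** *If $n\ge3$, a family of contact pairs satisfying (8) has at most $1700\,(5/s)^nR^{(n-2)/2}$ elements.*

*Proof.* Assign to each pair integers $j,l\ge0$ such that $\|X'\|\le R2^{-j}$, $\|Y'\|\le2^{-l}$ and $j+l\le k$, with $j+l$ as large as possible. Fix one class $(j,l)$, and let $\Lambda^2=2^{k-j-l}$.

Within this class, multiply each $X'$ by $\Lambda2^j/R$ and each $Y'$ by the reciprocal factor $\Lambda2^l$. All products $\langle X_a,Y_b\rangle$ are unchanged, and now $\|X'\|,\|Y'\|\le\Lambda$. We also have $\|X\|\|Y\|\ge\Lambda^2/4$. This follows from the maximality of $j+l$ if $j+l<k$, and from the last two coordinates if $j+l=k$.

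For $\lambda,\lambda',\nu,\nu'\in[1,2]$ and $a\ne b$,
$$\begin{aligned}\|(\lambda X_a+\nu Y_a)-(\lambda'X_b+\nu'Y_b)\|^2&\ge4\langle\lambda X_a-\lambda'X_b,\ \nu Y_a-\nu'Y_b\rangle\\&=-4\lambda\nu'\langle X_a,Y_b\rangle-4\lambda'\nu\langle X_b,Y_a\rangle>4s^2.\end{aligned}$$
Hence the sets
$$U_a=\{\lambda X_a+\nu Y_a+u:\ \lambda,\nu\in[1,2],\ u\perp X_a,Y_a,\ \|u\|\le s\}$$
are disjoint. Let $V_n$ be the volume of the unit ball of $\mathbb R^n$. Since $X_a\perp Y_a$, each $U_a$ has volume $\|X_a\|\|Y_a\|V_ns^n\ge\Lambda^2V_ns^n/4$. All of them lie in $\{\|X'\|\le5\Lambda\}\times[-3,3]^2$, which has volume $36V_n(5\Lambda)^n$.

The class therefore has at most $144(5/s)^n\Lambda^{n-2}$ elements. As $\Lambda^{n-2}\le R^{(n-2)/2}2^{-(j+l)/2}$, summing over $j,l\ge0$ gives the claim. ∎

In particular, nets exist. We say that $\tilde h\in\mathcal H$ *passes* a net of $h$ if
$$\langle\tilde X,Y_a\rangle\le s^2\quad\text{and}\quad\langle X_a,\tilde Y\rangle\le s^2$$
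for all $a$ and all normalized $\tilde X\in Q_{\tilde h}$ and $\tilde Y\in Q^\circ_{\tilde h}$.

**Lemma 5.2.** *Suppose that $\tilde h$ passes a net of $h$. For $\|y\|,\|\tilde y\|\le R$, let $P=\langle\nabla h(y),y\rangle$ and $\tilde P=\langle\nabla\tilde h(\tilde y),\tilde y\rangle$. Then*
$$\langle\nabla h(y)-\nabla\tilde h(\tilde y),\ y-\tilde y\rangle\ge-8s^2(1+P)(1+\tilde P).$$

*Proof.* By maximality of the net, each contact pair $(X,Y)$ of $h$ has an index $a$ with $\langle X,Y_a\rangle\ge-s^2$ and $\langle X_a,Y\rangle\ge-s^2$.

Take a normalized $\tilde X\in Q_{\tilde h}$, and let $t\ge0$ be minimal with $\tilde X+tE\in Q_h$. If $t>0$, then $(\tilde X+tE)/(1+2t)$ is a normalized boundary point of $Q_h$, so it belongs to a contact pair. For some $a$ we obtain
$$-s^2(1+2t)\le\langle\tilde X+tE,Y_a\rangle\le s^2-t.$$
Thus $t\le4s^2$, and $\langle\tilde X,Y\rangle\le4s^2$ for every normalized $Y\in Q_h^\circ$. The same argument for $Q_h^\circ$ and $-E$ gives $\langle X,\tilde Y\rangle\le4s^2$ for all normalized $X\in Q_h$ and $\tilde Y\in Q^\circ_{\tilde h}$.

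Now consider
$$X=(y,1,h(y))\in Q_h,\qquad Y=(\nabla h(y),\ h(y)-P,\ -1)\in Q_h^\circ,$$
and the analogous vectors $\tilde X,\tilde Y$. Since $0\le h(y)\le P$, both $\langle E,X\rangle$ and $-\langle E,Y\rangle$ lie in $[1,1+P]$, and similarly with tildes. The result follows from the identity
$$\langle\tilde X,Y\rangle+\langle X,\tilde Y\rangle=-\langle\nabla h(y)-\nabla\tilde h(\tilde y),\ y-\tilde y\rangle.\qquad\blacksquare$$

**Lemma 5.3.** *Fix a net of $h$.*

*(i) There is a set of points, no larger than the net, such that every $\tilde h\in\mathcal H$ with the same values and gradients as $h$ at these points passes the net.*

*(ii) If $\tilde h$ has a net of the same size whose vectors are within $s^2/(2R)$ of the corresponding $X_a$ and $Y_a$, then $\tilde h$ passes the net.*

*Proof.* Part (ii) holds because normalized vectors have norm at most $2R$.

For (i), sample $y_a$ whenever $X_a=\lambda(y_a,1,t_a)$ with $\lambda>0$. Otherwise $X_a=(0,0,1)$. In both cases $X_a\in Q_{\tilde h}$, so it remains to show that $Y_a\in Q^\circ_{\tilde h}$.

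Write $Y_a=(\eta,-b_1,-b_2)$, where $b_2\ge0$. Membership in $Q_h^\circ$ means that $\phi_h=b_2h+b_1-\langle\eta,\cdot\rangle$ is nonnegative on the ball of radius $R$. If $b_2=0$, this condition does not involve $h$. If $b_2>0$, then $\langle X_a,Y_a\rangle=0$ excludes $X_a=(0,0,1)$ and forces $\phi_h(y_a)=0$. So $y_a$ minimizes the convex function $\phi_h$ on the ball. The function $\phi_{\tilde h}$ has the same value and gradient at $y_a$, so its minimum on the ball is also $0$. ∎

**Theorem 5.4.** *Let $n\ge3$, $\kappa>1$ and $0<\varepsilon\le1$. There is a sampling rule of radius at most $\varepsilon R_\kappa$ and size at most*
$$(6000/\varepsilon)^n\,\kappa^{(n-2)/4}.$$
*There is also an encoding rule of radius at most $\varepsilon R_\kappa$ and size at most $(C/\varepsilon)^n\kappa^{(n-2)/4}\log(2\kappa/\varepsilon)$, where $C$ is an absolute constant.*

*Proof.* Suppose first that $\kappa\ge2$. Let $s=\varepsilon/48$, and let $R=2^k$ be the least power of two with $R\ge R_\kappa+2$. Then $R\le4\sqrt\kappa$.

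Given $f$, choose for each $j\in\{0,\dots,k\}$ a net of the function $y\mapsto4^{-j}h_f(2^jy)$, which belongs to $\mathcal H$, using the radius $2^{k-j}$. By Lemma 5.1, the total size of these nets is at most
$$6000\,(5/s)^nR^{(n-2)/2}\le1500\,(10/s)^n\kappa^{(n-2)/4}\le(6000/\varepsilon)^n\kappa^{(n-2)/4}.$$
The sampling rule takes the points of Lemma 5.3(i), scaled by $2^j$ and translated by the minimizer of $f$. The encoding rule lists the nets, rounded to cells of diameter $s^2/(2R)$. This costs $O(n\log(nR/s))$ bits per pair, and the factors depending only on $n$ are absorbed in $C^n$.

Under either rule, a compatible function passes all $k+1$ nets after the corresponding rescalings. Write $h=h_f$ and $\tilde h=h_{\tilde f}$. For $\|y\|,\|\tilde y\|\le R$, Lemma 5.2 at scale $j$ gives
$$\langle\nabla h(y)-\nabla\tilde h(\tilde y),\ y-\tilde y\rangle\ge-8s^2\,4^j(1+4^{-j}P)(1+4^{-j}\tilde P).$$
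Since $P,\tilde P\le R^2=4^k$, we may take the least $j\ge0$ with $4^j\ge\max\{P,\tilde P\}$. This yields
$$\langle\nabla h(y)-\nabla\tilde h(\tilde y),\ y-\tilde y\rangle\ge-32s^2(1+4P+4\tilde P).\tag{9}$$

Let $x^\star$ and $\tilde x^\star$ minimize $\sum_if_i$ and a compatible sum $\sum_i\tilde f_i$. By Lemma 2.2, the vectors $y_i=x^\star-x_i^\star$ and $\tilde y_i=\tilde x^\star-x_i^\star$ have norm at most $R_\kappa+2$. Apply (9) to each summand and average. The other two relations of Lemma 2.2 give
$$\frac{\|x^\star-\tilde x^\star\|^2}{\kappa-1}\le288s^2.$$
As $\kappa-1\le8R_\kappa^2$ for $\kappa\ge2$, we conclude that $\|x^\star-\tilde x^\star\|\le48sR_\kappa=\varepsilon R_\kappa$.

For $\kappa<2$, let $s=\varepsilon/9$. Cover the ball of radius $3$ by at most $(7/s)^n$ balls of radius $s$ centered in it. Report $\nabla h_f$ at the centers, either by sampling or by rounding to cells of diameter $s$. For compatible functions, $\|\nabla h_f-\nabla h_{\tilde f}\|\le3s$ on the whole ball, which contains every $y_i$. Hence $\|\operatorname{avg}_i\nabla\tilde f_i(x^\star)\|\le3s(L-\mu)$, and strong convexity gives $\|x^\star-\tilde x^\star\|\le3s(\kappa-1)\le\varepsilon R_\kappa$. ∎

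**Corollary 5.5.** *For all $n\ge3$, $\kappa>1$ and $N\ge1$, let $\delta=\min\{1,(\kappa^{(n-2)/4}/N)^{1/n}\}$. Then*
$$\frac{\delta R_\kappa}{1500}\le\rho_s(N)\le6000\,\delta R_\kappa.$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, use Theorem 5.4 with $\varepsilon=6000\delta$ if this number is at most one, and Lemma 2.2 otherwise. ∎

## VI. Conclusions

In the worst case, the description of [1] is very costly to refine with data that each summand chooses on its own. Averaging the summand minimizers is asymptotically optimal among deterministic summaries of size subexponential in the dimension. For $n\ge3$ and $\varepsilon$ below an absolute constant, reducing the radius from $R_\kappa$ to $\varepsilon R_\kappa$ takes $(\Theta(1)/\varepsilon)^n\kappa^{(n-2)/4}$ samples per summand. Up to a logarithmic factor, arbitrary encodings are no shorter.

We have not removed that logarithmic factor, matched the lower bound for $n=2$, or treated randomized rules. The leading constant for $N$ between $\kappa^{(n-3)/4}$ and $\kappa^{(n-2)/4}$ also remains to be determined.
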